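# On the Observational Content of Causal Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A causal Bayesian network (CBN) ties a diagram to a collection of interventional distributions by equations alone, with no reference to hidden mechanisms. We ask which observational distributions belong to such a collection. The natural guess is that they are the distributions satisfying the diagram's equality constraints. We examine this guess first graphically and then algebraically. Among diagrams with at most four variables, it fails for exactly two, where the do-calculus can return effects that contradict one another. With at most five variables, a linear program decides the question. With six, the question becomes universal: for one fixed diagram it is complete for the existential theory of the reals, and the values that the data leave open for a list of causal effects can form a rescaled copy of any bounded real algebraic set defined over the rationals. The same construction applies to structural causal models with hidden variables of unrestricted cardinality. For CBNs, a seventh variable makes the data strictly positive.

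## 1 Introduction

A scientist who draws a causal diagram usually wants two things from it. It should yield the effects of actions that have not been tried, and it should be open to refutation by the data at hand. The two demands are related, because the diagram is refuted if the effects computed from it cannot all be true.

Bareinboim et al. [2021] make it possible to study this kind of refutation in isolation. Their semi-Markovian *causal Bayesian network* (CBN) is defined entirely within the interventional layer of Pearl's hierarchy. They show that every structural causal model (SCM) induces a CBN, and that the CBN conditions suffice for the do-calculus. One can therefore accept these conditions while remaining agnostic about mechanisms. What does that commit one to at the observational layer?

Without confounding, the answer is the Markov property. With confounding, the expected answer is the *nested Markov property*, which collects the equality constraints of a hidden-variable model [Tian and Pearl 2002, Evans 2018, Richardson et al. 2023]. A CBN is defined by equalities, whereas the familiar inequality constraints are derived from hidden variables or potential responses [Pearl 1995, Kang and Tian 2006].

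We show that the expected answer is wrong. The do-calculus and the nonnegativity of probability can together impose arbitrary bounded systems of polynomial equations on the unobserved effects, in a single diagram with six variables.

This also gives a new result about SCMs. To our knowledge, the best previous lower bound for testing an explicit probability table against a fixed diagram with unrestricted classical hidden variables was NP-hardness, which comes from Bell's scenario [Pitowsky 1991, Avis et al. 2005]. We prove $\exists\mathbb R$-completeness.[1]

[1] The class $\exists\mathbb R$ consists of the problems reducible in polynomial time to the real solvability of polynomial equations. It lies between NP and PSPACE. Satisfiability in the polynomial languages of the hierarchy is $\exists\mathbb R$-complete [Mossé et al. 2024], and Bläser et al. [2025] study variants with a given graph. There the input is a formula over arbitrarily many variables. Shitov [2016] proves universality for nonnegative matrix factorization, where the number of hidden states is prescribed. For cases in which the constraints or bounds of an SCM are linear, see Sachs et al. [2026] and Bellot [2026].

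### 1.1 Roadmap of the Paper

Section 2 states the question and gives a four-variable counterexample to the expected answer. Section 3 locates the parts of a diagram that can produce inequalities and settles small diagrams (Theorems 1 and 2). Section 4 presents the universality results (Theorems 3 and 4), and Section 5 concludes. The appendices contain the proofs.

### 1.2 Notation

A diagram $\mathcal G$ is an acyclic graph with directed and bidirected edges on a set $\mathbf V$ of finite-valued variables. For $S\subseteq\mathbf V$, the set $Pa(S)$ contains all parents of members of $S$, and may intersect $S$. A *sink* of $S$ is a member with no child in $S$.

Two variables are *spouses* if a bidirected edge joins them. The words *connected* and *component* always refer to bidirected edges within the set in question. Disjoint sets are *unlinked* if no bidirected edge joins them. We write $S-Y$ for $S\setminus\{Y\}$ and $[m]$ for $\{1,\dots,m\}$. Algorithms receive distributions as complete tables of rational numbers.

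## 2 Causal Bayesian Networks and Their First Layer

A collection of interventional distributions can be listed through its factors
$$Q_S(\mathbf v)=P(\mathbf v_S\mid do(\mathbf v_{\mathbf V\setminus S})),\qquad S\subseteq\mathbf V .$$
The observational distribution is $Q_{\mathbf V}$. We state the CBN conditions through the identities of Tian and Pearl [2002].

**Definition 1 (CBN, Factor Form).** A CBN for $\mathcal G$ is a family of nonnegative functions $Q_S$, with $Q_\emptyset=1$, such that:

- (C1) $Q_S$ depends only on the values of $S\cup Pa(S)$;
- (C2) $\sum_y Q_S=Q_{S-Y}$ for every sink $Y$ of $S$;
- (C3) $Q_{S\cup T}=Q_SQ_T$ whenever $S$ and $T$ are unlinked. ■

**Lemma 1 (Agreement).** Definition 1 is equivalent to Definition 27.15 of Bareinboim et al. [2021], where identities between conditional probabilities are required whenever both sides are defined. ■

**Definition 2 (Extendability).** A distribution $P(\mathbf V)$ is *extendable* for $\mathcal G$ if some CBN for $\mathcal G$ has $Q_{\mathbf V}=P$. ■

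Some factors can be computed from $P$. Call a set *reachable* if it is obtained from $\mathbf V$ by repeatedly deleting a sink or passing to a component. Call it *identifiable* if all its components are reachable. Deleting a sink from an identifiable set, or keeping only some of its components, leaves an identifiable set.

**Definition 3 (Equality Constraints and Overlap).** $P$ *satisfies the equalities of* $\mathcal G$ if there are nonnegative factors $Q_S$, for identifiable $S$ only, that obey (C1)–(C3) with $Q_\emptyset=1$ and $Q_{\mathbf V}=P$. It has *overlap* if its marginal on $Pa(\mathbf V)$ is strictly positive. ■

The first notion is the nested Markov property in its recursive-factorization form. The second says that every configuration of the variables with children occurs.

**Lemma 2 (Identified Factors).** If $P$ has overlap, the factors in Definition 3 are unique. For fixed $\mathcal G$, they can be computed, or shown not to exist, in polynomial time. ■

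Every extendable distribution satisfies the equalities. The converse fails.

**Example 1.** Let $\mathcal G_4$ be the diagram
$$W\to X\to Y,\qquad Y\leftrightarrow W\leftrightarrow Z\leftrightarrow X .$$
It has no equality constraints. Its connected reachable sets are $\mathbf V$, $\{W,X,Z\}$, $\{W,Z\}$, $\{W\}$ and $\{Z\}$, whose factors are marginals of $P$, and three more with factors
$$Q_X=P(x\mid w),\qquad Q_{WY}=P(w)P(y\mid w,x),\qquad Q_Y=\textstyle\sum_wQ_{WY}.$$
These satisfy Definition 3 for every $P$ with overlap.

All three pairwise marginals of $P(w,y,z\mid do(x))$ are identified. They are $Q_{WY}$, $P(w,z)$ and $Q_YP(z)$. If they come from one distribution, then
$$P(Y\ne Z\mid do(x))\le P(Y\ne W\mid do(x))+P(W\ne Z).\tag{1}$$

Now take binary variables, with $W$ fair and independent of $X$, and $P(X=1)=0.1$.

- When $X=1$, let $Y$ agree with $W$ with probability $0.9$, and let $Z$ be an independent fair coin.
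- When $X=0$, let $Z$ agree with $W$ with probability $0.9$, and let $Y$ be an independent fair coin.

This distribution is strictly positive, but at $x=1$ inequality (1) reads $0.5\le0.1+0.14$. So it is not extendable.

The same distribution works for $\mathcal G_4^-$, the diagram without the arrow $W\to X$. The equalities of $\mathcal G_4^-$ are $W\perp X$ and $Y\perp Z\mid X$. Both hold here, and the three formulas are unchanged.[2] ■

[2] Inequality (1) is a classical condition for marginals to have a joint distribution [Boole 1862, Vorob'ev 1962]. The inflation technique [Wolfe et al. 2019] applies such conditions to an auxiliary model with copied variables. Here they are applied to an actual experiment. The independence of $Y$ and $Z$ under $do(x)$ is akin to the dormant independences of Shpitser and Pearl [2008], although in $\mathcal G_4$ it yields no equality.

## 3 Extendability—A Graphical Perspective

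The trouble in Example 1 comes from an unidentified factor with several identified marginals. We now isolate the factors that can cause such trouble.

For a variable $Y$, let $T_Y$ be the largest connected set whose only sink is $Y$. It exists because such sets are closed under union, and it is the largest C-tree rooted at $Y$ in the sense of Shpitser and Pearl [2006].

**Definition 4 (Closed and Free Sets).** A set $S$ is *closed* if $T_Y\subseteq S$ for all $Y\in S$. It is *free* if it is nonempty, closed, connected and not reachable. ■

**Theorem 1 (Reduction to Free Sets).** Let $P$ have overlap and satisfy the equalities of $\mathcal G$. Then $P$ is extendable if and only if the free sets can be given nonnegative factors, obeying (C1), such that
$$\sum_yQ_S=\prod_{C\text{ a component of }S-Y}Q_C\tag{2}$$
for every free $S$ and every sink $Y$ of $S$. Each $C$ here is either free or reachable. Every free set has at least two sinks, and:

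(a) if every free set has exactly two sinks, then $P$ is extendable;

(b) if no set $S-Y$ in (2) has two free components, then extendability is a linear feasibility problem. ■

**Example 2.** In the instrumental diagram $Z\to X\to Y$, $X\leftrightarrow Y$, we have $T_Y=\{X,Y\}$. There are no free sets and no equalities. Every distribution with overlap is therefore extendable, including those that violate the instrumental inequality [Pearl 1995]. That inequality needs more than the CBN conditions, while (1) does not. ■

**Theorem 2 (Small Diagrams).** Restrict attention to distributions with overlap.

(a) If $\mathcal G$ has at most four variables and is isomorphic to neither $\mathcal G_4$ nor $\mathcal G_4^-$, then every distribution satisfying its equalities is extendable.

(b) If $\mathcal G$ has at most five variables, then extendability is decidable in polynomial time. Every extendable rational distribution then has a rational extension. ■

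With six variables, there is room for Equation (2) to multiply two unknown factors.

## 4 Extendability—An Algebraic Perspective

Let $\mathcal G_6$ be the diagram on $X,I,J,A,B,Z$ with edges
$$X\to A,\quad X\to B,\qquad A\leftrightarrow I\leftrightarrow X\leftrightarrow J\leftrightarrow B,$$
and a bidirected edge from $Z$ to each of $I,A,J,B$.

By a *four-source SCM* we mean an SCM with these two arrows, private noise for each variable, and four further exogenous variables feeding
$$\{I,A,Z\},\qquad\{J,B,Z\},\qquad\{X,I\},\qquad\{X,J\}.$$
All exogenous variables are mutually independent, and their ranges are unrestricted. Every four-source SCM induces a CBN for $\mathcal G_6$.

**Theorem 3 (Universality, informal version).** Finding the causal effects consistent with $\mathcal G_6$ and an observational distribution is as general as solving bounded systems of polynomial equations. This holds whether or not one assumes underlying mechanisms. ■

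For the formal statement, a *bounded quadratic system* $\Phi$ is a finite set of equations of degree at most two in $t_1,\dots,t_d$, with rational coefficients, whose real solution set $\mathrm{Sol}(\Phi)$ lies in $[2,4]^d$. We track the effects
$$\theta=\big(P(J=j,B=1\mid do(X=1))\big)_{j=1,\dots,d}.$$

**Theorem 3 (Universality, formal version).** From a bounded quadratic system $\Phi$, one can compute in polynomial time a rational $\lambda>0$ and a rational distribution $P(X,I,J,A,B,Z)$ with overlap such that:

(a) every CBN for $\mathcal G_6$ that extends $P$ has $\theta\in\lambda\,\mathrm{Sol}(\Phi)$;

(b) every point of $\lambda\,\mathrm{Sol}(\Phi)$ is the value of $\theta$ in a four-source SCM that induces $P$. ■

**Corollary 1 (Complexity).** Deciding whether a table with overlap is extendable for $\mathcal G_6$ is $\exists\mathbb R$-complete. So is deciding whether it is induced by a four-source SCM. Membership in any class of distributions between these two is $\exists\mathbb R$-hard.[3] ■

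[3] This includes SCMs with correlated exogenous variables, provided unlinked sets have independent exogenous inputs [Bareinboim et al. 2021, Theorem 27.4]. Zhao [2025] compares the different readings of bidirected edges.

By Theorem 2, six is the least number of variables for which extendability under overlap is this hard, unless $\mathrm P=\exists\mathbb R$.

Any bounded real algebraic set defined over $\mathbb Q$ is a coordinate projection of a bounded set defined by quadratics: introduce a variable for each monomial. A rational rescaling and translation moves that set into $[2,4]^d$. Theorem 3 is thus a universality theorem in the spirit of Mnëv [1988].

**Example 3.** Start from $s(s-1)(s-2)(s-3)+w^2=0$. We obtain data for which the possible values of one effect form two disjoint intervals. The sharp lower and upper bounds are both attained, but their midpoint is impossible.

Start instead from $s^5-s-1=0$, which has one real root and is not solvable by radicals. We obtain a rational table for which all extending CBNs agree on an effect, and its value cannot be expressed by radicals in the entries of the table. Estimands derived by do-calculus are rational functions, so none of them gives this value. This is consistent with the completeness of do-calculus, which concerns identification for all positive distributions at once. ■

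The proof reads $\mathcal G_6$ as a game. Two players, who share no randomness, occasionally receive questions $I,J$ and give answers $A,B$. A referee $Z$ records whether they won. The switch $X$ lets us observe the questions or the answers, but never both, and the referee issues decoy records so that the data reveal only the winning probabilities. Under $do(X=1)$, questions and answers must have a joint distribution, and that distribution supplies a strategy.[4]

[4] Letting independent sources play the role of questions is an idea of Fritz [2012]. Our encoding of multiplication by reciprocals follows Abrahamsen et al. [2018].

The tables in Theorem 3 contain zeros. For CBNs, one more variable removes them. Let $\mathcal G_7$ be $\mathcal G_6$ with a new variable $K$ and the single new edge $K\to Z$.

**Theorem 4 (Strictly Positive Data).** From a bounded quadratic system $\Phi$, one can compute in polynomial time a rational $\lambda>0$ and a strictly positive rational $P$ such that the values of $\theta$ over all CBNs for $\mathcal G_7$ extending $P$ form exactly $\lambda\,\mathrm{Sol}(\Phi)$. Extendability of strictly positive tables for $\mathcal G_7$ is $\exists\mathbb R$-complete. ■

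## 5 Conclusions

A CBN says more about observational data than its equality constraints do. Its additional content first appears at four variables, can be checked by linear programming through five, and is algebraically universal at six. At that point, giving up structural mechanisms does not make a diagram easier to test in the worst case.

Two questions remain open. Theorem 1(a) is only a sufficient condition, and we do not have a graphical characterization of all diagrams whose equalities guarantee extendability. We also do not know whether six variables suffice in Theorem 4.

## Appendix A: Proofs for Section 2

**Proof of Lemma 1.** Suppose Definition 27.15 holds. Then the three rules of do-calculus hold [Bareinboim et al. 2021, Theorem 27.5]. Condition (C2) is Rule 3, since $Y$ is isolated once the edges into $Y$ and into $\mathbf V\setminus S$ are cut. Applying (C2) to $S\cup\{Y\}$, for $Y\notin S\cup Pa(S)$, gives (C1).

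For (C3), use induction on $|S\cup T|$. Take a sink $Y$ of $S\cup T$, say $Y\in S$. Cut the edges into $\mathbf V\setminus(S\cup T)$ and the arrows out of $T$. A path from $Y$ can then enter $T$ only along an arrow from a variable outside $T\cup\{Y\}$, so conditioning on those variables blocks it. Rule 2 gives
$$Q_{S\cup T}/Q_{(S\cup T)-Y}=Q_S/Q_{S-Y}$$
where both sides are defined. By induction, the first denominator equals $Q_{S-Y}Q_T$. If it is nonzero, (C3) follows. If it is zero, both sides of (C3) vanish by (C2) and nonnegativity.

Conversely, assume (C1)–(C3). Summing out sinks shows that each $Q_S$ is a distribution on $S$. Fix $S$, a topological order and $Y\in S$. Let $C$ be the component of $Y$ in the initial segment of $S$ ending at $Y$. By (C2) and (C3), the conditional distribution of $Y$ given its predecessors is $Q_C/Q_{C-Y}$ wherever it is defined. By (C1), this depends only on $C\cup Pa(C)$, which consists of $Y$ and its extended parents. This is condition (i) of Definition 27.15.

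Conditions (ii) and (iii) compare this conditional before and after further interventions outside $C$. Such interventions leave $C$ unchanged, so both sides equal $Q_C/Q_{C-Y}$. ■

**Proof of Lemma 2.** Put $N=Pa(\mathbf V)$. We show, along the construction of a reachable set $S$, that $Q_S$ is determined by $P$ and that $Q_{S\cap N}>0$. This holds for $\mathbf V$, and (C2) preserves it when a sink is deleted.

Let $C$ be a component of $S$, and put $D=(S\setminus C)\cap N$. Since $Q_{S\cap N}=Q_{C\cap N}Q_D$, both factors are positive. Order $S\cap N$ topologically. By (C2) and (C3), $Q_D$ is the product, over members of $D$, of their conditionals given their predecessors under $Q_{S\cap N}$. Summing $Q_S$ over $S\setminus(C\cup N)$ gives $Q_CQ_D$, which determines $Q_C$.

The other identifiable factors are products of these. An algorithm evaluates the formulas, rejects if a denominator vanishes, and checks (C1)–(C3). For fixed $\mathcal G$, this takes boundedly many rounds of arithmetic on tables of polynomial size. ■

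## Appendix B: Proofs for Section 3

**Proof of Theorem 1.** Put $S^\circ=\{Y:T_Y\subseteq S\}$. We use three facts.

1. $S^\circ$ is closed. Indeed, if $W\in T_Y$, then $T_W\cup T_Y$ is connected and has no sink but $Y$, so $T_W\subseteq T_Y$.
2. If $Y$ is a sink of $S$, then $(S-Y)^\circ=S^\circ-Y$. Indeed, $Y$ cannot lie in any $T_W\subseteq S$ with $W\ne Y$.
3. If $S$ and $T$ are unlinked, then $(S\cup T)^\circ=S^\circ\cup T^\circ$, because each $T_Y$ is connected.

Closedness is therefore preserved by deleting sinks and taking components. In particular, identifiable sets are closed, and each $C$ in (2) is free or reachable. The necessity of (2) follows from Definition 1 and Lemma 2.

Given a solution of (2), every closed connected set has a factor. Define the factor of any other closed set as the product over its components. Then (C1) and (C3) hold on closed sets. So does (C2), because the value of a sink occurs only in the factor of its own component. For arbitrary $S$, put
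$$Q_S=Q_{S^\circ}\prod_{Y\in S\setminus S^\circ}|\mathrm{Val}(Y)|^{-1}.$$
Condition (C1) is inherited, and Facts 2 and 3 give (C2) and (C3). Since $\mathbf V^\circ=\mathbf V$, this CBN extends $P$.

Next, $T_Y$ is reachable. Starting from $\mathbf V$, delete sinks other than $Y$ and pass to the component of $Y$, for as long as either step changes the set. No step removes a member of $T_Y$, and the final set is connected with $Y$ as its only sink, so it equals $T_Y$. A closed connected set whose only sink is $Y$ also equals $T_Y$. Hence free sets have at least two sinks.

For (a), treat the free sets in order of increasing size. If $S$ has sinks $Y$ and $W$, put
$$Q_S=\frac{Q_{S-Y}\,Q_{S-W}}{Q_{S-Y-W}},\tag{3}$$
with value $0$ where the denominator vanishes. Both factors in the numerator vanish there too. Summing over $y$ or $w$ gives (2).

For (b), each right-hand side of (2) contains at most one unknown factor. ■

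**Proof of Theorem 2.** A free set has at least two members and is a proper subset of $\mathbf V$. With at most five variables, a set $S-Y$ in (2) has at most three members, so it cannot have two free components. Part (b) follows from Lemma 2, Theorem 1(b) and rational linear programming.

For (a), Theorem 1(a) lets us assume that some free set $S$ has three sinks. Then $\mathbf V=S\cup\{X\}$ and there are no arrows within $S$. Since $S$ is not reachable, $X$ has a child and a spouse in $S$. Since $S$ is closed, no member is both, and every subset of $S$ is closed.

No other free set $\mathbf V-Y$ has three sinks. If one did, the child of $X$ would have to be $Y$. But $Y$ would also need a child, necessarily $X$, and this gives a cycle.

*Case 1: some pair $\{Y,Z\}\subset S$ is free.* Then $X$ is a parent of $Y$ or $Z$, since otherwise the pair could be reached by deleting sinks. Let $W$ be the third member of $S$. Take $Q_{WY}$ and $Q_{WZ}$ from the data if they are identifiable, and from (3) otherwise. Put
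$$Q_S=Q_{WY}Q_{WZ}/Q_W,\qquad Q_{YZ}=\textstyle\sum_wQ_S,$$
with the same convention for zeros. Both satisfy (2). Both satisfy (C1), since they are allowed to depend on $x$. Formula (3) supplies the remaining free factors, so $P$ is extendable.

*Case 2: no pair in $S$ is free.* Let $Y$ be any child of $X$ and $Z$ any spouse. Every reachable set containing both also contains $X$. Thus $Y$ and $Z$ are not spouses, or they would form a free pair. Since $S$ is connected, we have $Y\leftrightarrow W\leftrightarrow Z$. By the same argument, $W$ is neither a child nor a spouse of $X$.

The only undecided edges are $W\to X$ and $Z\to X$. If $Z\to X$ were present, the connected set $\mathbf V$ would have all its sinks in $\{W,Y\}$, and this pair would be free. So $\mathcal G$ is $\mathcal G_4$ or $\mathcal G_4^-$. ■

## Appendix C: Proofs for Section 4

### C.1 Games

A *game* of size $m\ge2$ specifies, for each pair of questions $i,j\in[m]$, a winning set $F_{ij}\subsetneq[m]^2$ and a rational target $c_{ij}\in[0,1]$. The target is $0$ when $F_{ij}$ is empty. A *strategy* consists of distributions $\alpha_i,\beta_j$ on $[m]$ such that
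$$\sum_{(a,b)\in F_{ij}}\alpha_i(a)\beta_j(b)=c_{ij}\qquad\text{for all }i,j.\tag{4}$$

**Lemma 3 (Encoding).** From a bounded quadratic system $\Phi$, one can compute in polynomial time a game and rationals $0<\eta\le\kappa<1$ such that:

(a) every strategy has $(\beta_1(1),\dots,\beta_d(1))\in\kappa\,\mathrm{Sol}(\Phi)$;

(b) every point of $\kappa\,\mathrm{Sol}(\Phi)$ arises in this way from a strategy whose entries are all at least $\eta$;

(c) $\kappa\le c_{ij}\le1/2$ whenever $F_{ij}\ne\emptyset$.

**Proof.** *Linearizing the system.* For $\xi>1$, put $\xi^*=1+1/(\xi-1)$, so that $1/\xi+1/\xi^*=1$.

Introduce an unknown, with its defining equation, for each sum $t_p+t_q$ with $p<q$. For each $y$ among these sums and the $t_p$, introduce two more unknowns by
$$y'=y+1,\qquad (y'')^*=1+y^*-(y')^*.$$
When all unknowns exceed $1$, these equations give $y''=y^2-y+1$. Since $2t_pt_q=(t_p+t_q)^2-t_p^2-t_q^2$, each equation of $\Phi$ becomes linear in the unknowns. The solutions of the new system with all unknowns above $1$ correspond exactly to $\mathrm{Sol}(\Phi)$. In these solutions, every unknown lies in $[2,57]$.

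A *term* is an unknown $\xi$, its conjugate $\xi^*$, or one of two symbols $1_+,1_-$ of value $1$. After collecting terms, clearing denominators and adding a constant to both sides, each equation has the form
$$\sum_{\tau\in E_+}w_\tau\tau=\sum_{\tau\in E_-}w_\tau\tau.\tag{5}$$
Here the weights are positive integers, $1_\pm\in E_\pm$, and each unknown contributes at most one term. Let $\Omega$ be the sum of all weights in all equations, and put $\kappa=1/(114\,\Omega)$.

*The game.* The first player has one question for each unknown and one for each of $1_+,1_-$. Let $i(\tau)$ be the question belonging to the term $\tau$, so that $i(\xi)=i(\xi^*)$. Put
$$R(\xi)=\{1\},\qquad R(\xi^*)=[m]\setminus\{1\},\qquad R(1_\pm)=[m].$$
The second player has two kinds of questions.

- There is one question for each nonconstant term $\tau$, the first $d$ being those of $t_1,\dots,t_d$. Paired with $i(\tau)$, it has winning set $R(\tau)\times\{1\}$ and target $\kappa$.
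- There is one question for each equation (5). Some of its answers are labeled, one to one, by the pairs in $E_+\times E_-$. For each term $\tau$ of the equation, let $O_\tau$ be the set of answers whose label contains $\tau$. Paired with $i(\tau)$, this question has winning set $R(\tau)\times O_\tau$ and target $\kappa w_\tau$.

Choose $m$ larger than both numbers of questions and than every $|E_+||E_-|$, and pad with unused questions. All other pairs have empty winning sets. Part (c) is immediate.

*Proof of (a).* Take a strategy. Questions of the first kind force $0<\alpha_{i(\xi)}(1)<1$. Define $\xi=1/\alpha_{i(\xi)}(1)$. Then $\alpha_{i(\tau)}(R(\tau))=1/\tau$ for every term $\tau$.

By (4), the question of a term $\tau$ has $\beta(1)=\kappa\tau$, and the question of an equation has $\beta(O_\tau)=\kappa w_\tau\tau$. The sets $O_\tau$ partition the labeled answers as $\tau$ ranges over $E_+$, and again as it ranges over $E_-$. Hence (5) holds.

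*Proof of (b).* Take a solution. Put $\alpha_{i(\xi)}(1)=1/\xi$, and put $\beta(1)=\kappa\tau$ on the question of $\tau$. For an equation whose sides equal $s$, give the answer labeled $(\tau,\tau')$ probability $\kappa(w_\tau\tau)(w_{\tau'}\tau')/s$. Then $\beta(O_\tau)=\kappa w_\tau\tau$.

Since $s\le57\Omega$, each probability assigned so far is at least $\kappa^2$, and each question has used total mass at most $1/2$. Spread the remaining mass uniformly over the remaining answers. Then (4) holds, and we may take $\eta=\min\{\kappa^2,1/(2m)\}$. ■

For the rest of the appendix, fix this game and put $\varepsilon=1/(2m^2)$. A strategy defines a distribution $p$ on $\{0,\dots,m\}\times[m]$ by
$$p(i,a)=\varepsilon\alpha_i(a)\quad(i\ne0),\qquad p(0,a)=\frac1m-\varepsilon\sum_i\alpha_i(a)\ \ge\ \frac1{2m}.\tag{6}$$
It defines $q(j,b)$ from $\beta$ in the same way. The value $0$ means that no question is asked. Under $p$ and $q$, the answer is uniform and each nonzero question has probability $\varepsilon$.

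### C.2 Proof of Theorem 3

*The table.* Let $f_{ij}$ be the indicator of $F_{ij}$. For $e\in\{0,1\}$, put $n_{ij}(e)=|f_{ij}^{-1}(e)|$. Write $c_{ij}(1)=c_{ij}$ and $c_{ij}(0)=1-c_{ij}$. The definition of a game ensures that $c_{ij}(e)\le n_{ij}(e)$.

Let $X$ be binary, let $I,J$ range over $\{0,\dots,m\}$, and let $A,B$ range over $[m]$. The values of $Z$ are a blank $\bot$ and the records $(i,j,e)\in[m]^2\times\{0,1\}$.

Define a distribution $\rho$ on triples $(z,a,b)$ by the nonzero entries
$$\rho\big((i,j,f_{ij}(a,b)),a,b\big)=\varepsilon^2,\qquad\rho(\bot,a,b)=\frac3{4m^2}.$$
Define a distribution $\sigma$ on triples $(z,i_0,j_0)$ by setting, for $i,j\in[m]$,
$$\sigma\big((i,j,e),i,j\big)=\varepsilon^2c_{ij}(e),\qquad \sigma\big((i,j,e),0,0\big)=\varepsilon^2\big(n_{ij}(e)-c_{ij}(e)\big),$$
$$\sigma(\bot,i,0)=\sigma(\bot,0,j)=\varepsilon(1-m\varepsilon).$$
These entries total at most $1/4+1/m<1$. Put the remaining mass on $(\bot,0,0)$.

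To sample from $P$, toss independent fair bits $U_3,U_4$ and set $X=U_3U_4$.

- If $X=1$, draw $(Z,A,B)$ from $\rho$ and set $I=J=0$.
- If $X=0$, draw $(Z,I_0,J_0)$ from $\sigma$, and set $I=(1-U_3)I_0$, $J=(1-U_4)J_0$ and $A=B=1$.

The table has $O(m^6)$ entries and is computed from the game alone. It has overlap, since $Pa(\mathbf V)=\{X\}$. Put $\lambda=\varepsilon\kappa/2$.

*Proof of (a).* Take a CBN extending $P$, and let $\nu$ be its distribution of $(Z,I,J,A,B)$ under $do(X=1)$. These variables are childless, so the marginals of $\nu$ are the corresponding factors. We claim that
$$\nu(z,i,j)=P(z,i,j),\qquad\nu(z,a,b)=\rho(z,a,b),\qquad (I,A)\perp(J,B)\text{ under }\nu.\tag{7}$$
The first statement follows by deleting the sinks $A$, $B$ and then $X$ from $\mathbf V$. For the second, deleting $I$ and $J$ leaves $X$ without a spouse, so $P(x,z,a,b)=P(x)Q_{ZAB}$. The third is (C3).

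For $i,j\ne0$, the first statement gives $\nu(I=i)=\nu(J=j)=\varepsilon/2$. Define $\alpha_i=\nu(A\mid I=i)$ and $\beta_j=\nu(B\mid J=j)$.

Now condition on $I=i,J=j$. By the first statement, $Z$ is a record $(i,j,e)$, and $e=1$ with probability $c_{ij}$. By the second, $e=f_{ij}(A,B)$ almost surely. By the third, $(A,B)$ has distribution $\alpha_i\otimes\beta_j$. So (4) holds. Since $\theta_j=\varepsilon\beta_j(1)/2$, Lemma 3(a) gives $\theta\in\lambda\,\mathrm{Sol}(\Phi)$.

*Proof of (b).* Take a strategy from Lemma 3(b). Let $U_1=(I_0,A_0)\sim p$ and $U_2=(J_0,B_0)\sim q$, and let $U_3,U_4$ be fair bits, all independent. The mechanisms are
$$X\leftarrow U_3U_4,\qquad I\leftarrow(1-U_3)I_0,\qquad J\leftarrow(1-U_4)J_0,$$
$$A\leftarrow XA_0+(1-X),\qquad B\leftarrow XB_0+(1-X).$$
The referee $Z$ reads $U_1$, $U_2$ and private noise. Writing $(a,b)=(A_0,B_0)$, it acts as follows.

- If $I_0$ and $J_0$ are both nonzero, it outputs $(I_0,J_0,f_{I_0J_0}(a,b))$.
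- If exactly one is zero, it outputs $\bot$.
- If both are zero, it outputs each decoy $(i,j,f_{ij}(a,b))$ with probability
$$\frac{\varepsilon^2\,(1-\alpha_i(a)\beta_j(b))}{p(0,a)\,q(0,b)},$$
and $\bot$ otherwise.

By (6), the decoy probabilities sum to at most $4m^4\varepsilon^2=1$.

For fixed $i,j,a,b$, the genuine record has mass $\varepsilon^2\alpha_i(a)\beta_j(b)$, and the decoy raises the total to $\varepsilon^2$. Since $(A_0,B_0)$ is uniform, $(Z,A_0,B_0)\sim\rho$. Summing the genuine and decoy masses separately over $f_{ij}^{-1}(e)$, and using (4), gives $(Z,I_0,J_0)\sim\sigma$.

Both triples are independent of $(U_3,U_4)$, so this SCM induces $P$. Under $do(X=1)$, it has $\theta_j=\varepsilon\beta_j(1)/2$, as required. ■

### C.3 Proof of Corollary 1

It is $\exists\mathbb R$-complete to decide whether finitely many rational polynomials of degree at most two have a common zero in the closed unit ball [Schaefer 2013]. Add one variable and the equation of the unit sphere, and translate every coordinate by $3$. The result is a bounded quadratic system that is solvable exactly when the original one is.

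Theorem 3 maps solvable systems to distributions of four-source SCMs, and unsolvable systems to distributions that are not extendable. This proves all three hardness claims.

Extendability lies in $\exists\mathbb R$ because (C1)–(C3) form a polynomial system of polynomial size. For four-source SCMs, apply Carathéodory's theorem to one source at a time, as in Rosset et al. [2018]. Each source can then be given at most $|\mathrm{Val}(\mathbf V)|$ states without changing $P$. The source distributions and the six conditional tables have polynomially many entries, and $P$ is an explicit polynomial in them. ■

### C.4 Proof of Theorem 4

Write $L=(I,J)$ and $R=(A,B)$, and let $o=(0,0)$. A strategy gives the joint distribution $\pi(L,R)=p\otimes q$. Under $\pi$, $R$ is uniform, and $L$ has a product distribution $\mu$ that does not depend on the strategy.

*The tests.* The values of $K$ are triples $k=(\ell,F,c)$. Here $\ell=(i,j)$ has $F_{ij}\ne\emptyset$, and $(F,c)$ is either $(F_{ij},c_{ij})$ or $([m]^2\setminus F_{ij},\,1-c_{ij})$. Thus $F$ is a nonempty proper subset of $[m]^2$, and $\kappa\le c\le1-\kappa$.

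Let $Z$ be binary and put $\delta=\varepsilon^2\eta^2/m^2$. For a strategy with entries at least $\eta$, define $\nu_k(Z,L,R)$ by assigning the following masses to $Z=1$, and the rest of $\pi$ to $Z=0$.

| | $R=r\in F$ | $R=r\notin F$ |
|---|---|---|
| $L=\ell$ | $\pi(\ell,r)$ | $\delta$ |
| $L=o$ | $2\varepsilon^2-\pi(\ell,r)$ | $0$ |
| each other $L$ | $\delta$ | $0$ |

These masses are admissible because $\pi\ge\varepsilon^2\eta^2$ everywhere, $\pi(\ell,r)\le\varepsilon^2$ and $\pi(o,r)\ge4\varepsilon^2$.

The marginals $\sigma_k(Z,L)$ and $\rho_k(Z,R)$ do not depend on the strategy. At $Z=1$, the three kinds of row sum to
$$\varepsilon^2c+\delta(m^2-|F|),\qquad 2\varepsilon^2|F|-\varepsilon^2c,\qquad\delta|F|,$$
and the two kinds of column sum to
$$2\varepsilon^2+\delta\big((m+1)^2-2\big),\qquad\delta.$$
We take these formulas as the definitions of $\sigma_k$ and $\rho_k$, whether or not a strategy exists. Their entries at $Z=0$ are obtained by subtraction from $\mu$ and from $1/m^2$.

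The row sums are positive and less than $\varepsilon^2$, $1/2$ and $\varepsilon^2$, respectively, so they are less than the corresponding values of $\mu$. The column sums are positive and less than $6\varepsilon^2<1/m^2$. Hence both tables are strictly positive. The rows and columns have the same total, so the tables have the same $Z$-marginal.

*The table.* Let $\gamma$ be half the least entry of any $\sigma_k$. Let $K$ be uniform and independent of $X$, with $P(X=1)=\gamma$. Put
$$P(z,l,r\mid X=1,k)=\rho_k(z,r)\,\mu(l),\qquad P(z,l,r\mid X=0,k)=\frac{\sigma_k(z,l)-\gamma\,\sigma_k(z)\mu(l)}{(1-\gamma)\,m^2}.$$
This distribution is strictly positive. It satisfies $P(z,l\mid k)=\sigma_k(z,l)$ and $P(z,r\mid X=1,k)=\rho_k(z,r)$. Put $\lambda=\varepsilon\kappa$.

*From a CBN to a solution.* Let $\nu$ be the distribution under $do(X=1,K=k)$ in a CBN extending $P$. Since $K$ has no spouse, the argument for (7) shows that $\nu$ has marginals $\sigma_k$ and $\rho_k$. Its $(L,R)$-marginal $\pi'$ makes $(I,A)$ independent of $(J,B)$, and by (C1) it does not depend on $k$. For $k=(\ell,F,c)$,
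$$\pi'(L=\ell,R\in F)\ \ge\ \nu(Z=1,L=\ell)-\nu(Z=1,R\notin F)\ =\ \varepsilon^2c .$$
The two bounds for a given $\ell$ add up to $\pi'(L=\ell)=\varepsilon^2$, so both are equalities. Hence $\alpha_i=\pi'(A\mid I=i)$ and $\beta_j=\pi'(B\mid J=j)$ form a strategy. Since $\theta_j=\varepsilon\beta_j(1)$, we get $\theta\in\lambda\,\mathrm{Sol}(\Phi)$.

*From a solution to a CBN.* Take a strategy from Lemma 3(b). For each $k$, consider three regimes: $P(\cdot\mid k)$ when $X$ is observed, $\nu_k$ under $do(X=1)$, and $\sigma_k$ with an independent uniform $R$ under $do(X=0)$. Let $Q_S$ be the marginal on $S-K$ in the appropriate regime, multiplied by $P(k)$ if $K\in S$.

All three regimes give $(Z,I,J)$ the distribution $\sigma_k$, and no marginal that omits $Z$ depends on $k$. These two facts give (C1), and they give (C2) when the sink is $X$ or $K$. For other sinks, (C2) is ordinary marginalization.

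It remains to check that $Q_S$ factors over the components of $S$. The variable $K$ factors off by construction, so assume $K\notin S$.

- Suppose $X\notin S$. A disconnected $S$ omits $Z$, and its components are $S\cap\{I,A\}$ and $S\cap\{J,B\}$. These are independent under both interventions.
- Suppose $X,Z\in S$. A disconnected $S$ omits $I$ and $J$, and its components are $\{X\}$ and $S-X$. The factorization holds because $P(z,r\mid x,k)$ equals the $(Z,R)$-marginal under $do(x)$, for both values of $x$.
- Suppose $X\in S$ and $Z\notin S$. Under $P(\cdot\mid k)$, the variables $X,I,J,A,B$ are mutually independent. Any component not containing $X$ is $\{A\}$ or $\{B\}$, and these variables are uniform in every regime.

So this family is a CBN extending $P$, and it has $\theta_j=\varepsilon\beta_j(1)$. The complexity statement follows as in Section C.3. ■
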